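# ROBUST-BD ESTIMATION AND INFERENCE WHEN THE SOURCE OF OVERDISPERSION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

*Abstract:* Poisson quasi-likelihood estimates the slopes of a log-linear model consistently however the counts are overdispersed. Its robust versions based on Bregman divergence (BD) need a bias correction that depends on the whole response distribution. We ask whether bounded influence is possible without knowing that distribution. Overdispersion is allowed to come from heterogeneity (mixed Poisson) or from clustering (compound Poisson), each with an unspecified law. We find all scores that preserve the slopes under each mechanism. Each class has bounded members, while only classical BD scores lie in both. More generally, at a Poisson law with bounded covariates, a contrast of the slopes has a bounded influence function insensitive to both mechanisms if and only if its true value is zero. We then consider $\epsilon$-contamination, with bounded regular designs, $k\ge2$ bounded moments, dimension $p\le\sqrt n$, and slopes of norm at most $B\in[\sqrt{p/n}+\epsilon,1]$. The minimax error is of order $\sqrt{p/n}+\epsilon$ when the mechanism is known, and $\sqrt{p/n}+B^{1/k}\epsilon^{1-1/k}$ when it is only known to be one of the two. The loss is confined to the length of the slope vector. Up to a bounded scalar factor, that vector is estimable at the first rate even when both mechanisms act together.

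*Key words and phrases:* Bregman divergence, contamination, discrete stable law, influence function, minimax rate, overdispersion.

## 1. Introduction

Zhang, Guo, Cheng, and Zhang (2014), abbreviated ZGCZ, introduced the robust-BD error measures and derived Wald-type tests for general linear models of varying dimension. Their model specifies only a mean and a variance. Their bias correction, like that of Cantoni and Ronchetti (2001), is the expectation of a nonlinear function of the response, which two moments do not determine. The gap is visible in Section 6.1 of ZGCZ, where the counts are negative binomial but the correction is computed from the Poisson law.

Classical quasi-likelihood has no such difficulty (Gourieroux, Monfort, and Trognon (1984)). Neither do M-estimators in linear regression, where a wrong error law moves only the intercept (Carroll and Welsh (1988)). This suggests a question: *which robust error measures for counts leave the slopes unaffected by overdispersion of unknown form?*

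The robust methods for overdispersed counts that we know of assume a parametric family, usually the negative binomial (Aeberhard, Cantoni, and Heritier (2014); Amiguet et al. (2017)). The nearly linear contamination bound of Awasthi et al. (2022) for count regression requires the clean counts to be Poisson. We leave the law unspecified and distinguish two classical sources of overdispersion (see Feller (1943)):

- Case H: the rate is multiplied by an unobserved factor (heterogeneity);
- Case C: events arrive in groups of random size (clustering).

We obtain the following results, all for the log link.

- We characterize the scores that preserve the slopes in each case. The robust-BD score with Huber's function fails in Case H, and fails in Case C once the means reach one. See Section 3.
- For each case we propose a bounded score. For bounded regular designs, and a tuning constant below the fitted means in Case H, its Wald-type test is asymptotically $\chi^2$ when $p^3/n\to0$, even with $o(\sqrt{n/p})$ outliers. See Section 4.
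- We prove an identity that fixes the linear growth of any influence function, at a Poisson law, that is insensitive to both mechanisms. It rules out bounded influence exactly for the nonzero contrasts. See Section 5.1.
- We determine the minimax rates stated in the abstract, under the conditions given there. With bounded variances and $B=1$, not knowing which case holds raises the contamination error from $\epsilon$ to $\sqrt\epsilon$. Hypotheses $A\beta=0$ escape this loss. See Sections 5.2 and 5.3.

Several ideas are borrowed. Model (2.3) below has the algebraic form of the mixed proportional hazards model. There a power transformation obstructs identification without a finite mean (Ridder (1990)), and the information is singular (Hahn (1994)). Those results concern uncontaminated durations. Our lower bound uses the same transformation, through the discrete stable laws of Steutel and van Harn (1979), who also treat thinning as the scaling of counts.

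The algebraic step in Theorem 2 is the classical description of subalgebras of codimension one (Gorin (1969)). A similar two-exponent family appears in Mu et al. (2024). We use minimum distance estimation (Donoho and Liu (1988)) and the two-point argument of Chen, Gao, and Ren (2018). The three-point identity in Lemma 1 is a form of the Thomsen condition (Krantz et al. (1971)).

The paper is theoretical and reports no simulations. Conditions and proofs are in the Supplementary Material.

## 2. Overview of Existing Methods

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$, $Y$ is a count, and $p$ may vary with $n$. Write $\tilde x=(1,x^T)^T$, $\tilde\beta=(\beta_0,\beta^T)^T$, $\theta(x)=\tilde x^T\tilde\beta$ and $m(x)=e^{\theta(x)}$. The target is the slope vector $\beta$. Throughout, $N_\lambda$ is a Poisson variable with mean $\lambda$.

### 2.1. Robust-BD estimation for counts

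Given a weight function $w$, the robust-BD estimator solves

$$S_n(\tilde\gamma)=\frac1n\sum_{i=1}^n\phi\big(Y_i,e^{\tilde X_i^T\tilde\gamma}\big)w(X_i)\tilde X_i=0,\tag{2.1}$$

with

$$\phi(y,\mu)=-\mu q''(\mu)\sqrt{V(\mu)}\,\{\psi(r(y,\mu))-G_1'(\mu)\}.\tag{2.2}$$

Here $q$ generates the BD, $V$ is a working variance function, and $r(y,\mu)=(y-\mu)/\sqrt{V(\mu)}$. The Poisson correction is $G_1'(\mu)=E\psi(r(N_\mu,\mu))$. Huber's function is $\psi(r)=\max\{-c,\min(r,c)\}$. The choice $\psi(r)=r$ gives the classical BD scores, which are the multiples of $y-\mu$ by functions of $\mu$.

### 2.2. Two sources of overdispersion

Let $U\ge0$ be random. Let $Z_\nu$ be a compound Poisson process whose jumps of size $j\ge1$ occur at rate $\nu_j$, with $0<\sum_j\nu_j<\infty$. Take $X$, $U$ and $Z_\nu$ independent, and set $Y=Z_\nu(Um(X))$. Then

$$E\{(1-t)^Y\mid X=x\}=\mathcal L\big(m(x)\Psi(t)\big),\qquad \mathcal L(z)=Ee^{-zU},\quad \Psi(t)=\sum_j\nu_j\{1-(1-t)^j\}.\tag{2.3}$$

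If $EU=\sum_jj\nu_j=1$, the conditional mean is $m$ and the variance is $m\sum_jj^2\nu_j+m^2\operatorname{var}(U)$. Other normalizations change only the intercept.

Case H is $\nu=\delta_1$. It includes Poisson-gamma, Poisson-lognormal and zero-inflated Poisson regression. Case C is $U\equiv1$. The simulation model of ZGCZ is Case C with $\nu_j=2^{-j}/j$.

## 3. Robust Estimation Based on Immune Scores

Let $I\subset(0,\infty)$ be an open interval. A *score* is a function $\phi(y,\mu)$, continuous in $\mu\in I$, with $|\phi(y,\mu)|\le C^{y+1}$ locally uniformly in $\mu$. Put $R(\lambda,\mu)=E\phi(N_\lambda,\mu)$. We require Fisher consistency and nondegeneracy at the Poisson law:

$$R(\mu,\mu)=0,\qquad b(\mu):=\partial_\lambda R(\mu,\mu)\ne0.$$

The score *preserves the slopes* on $I_0\subset I$ if, for some $\kappa>0$ with $\kappa I_0\subset I$,

$$E\phi\big(Z_\nu(Um),\kappa m\big)=0\quad\text{for all }m\in I_0.\tag{3.1}$$

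Then $\tilde\beta^\dagger=(\beta_0+\log\kappa,\beta^T)^T$ solves the population version of (2.1) for every design with means in $I_0$. With one binary covariate, a root has the correct slope exactly when (3.1) holds at the two means.

Consider the following departures from the Poisson law:

- (H) $\nu=\delta_1$ and $U\sim(1-\eta)\delta_1+\eta\delta_u$, with $u\ge0$;
- (C) $U\equiv1$ and $\nu=\delta_1+\eta\nu^\circ$, with $\nu^\circ\ge0$ finitely supported.

A score is *immune to heterogeneity* if, for every path (H) and every compact interval $I_0\subset I$, (3.1) holds for all small $\eta>0$ with $\kappa=\kappa_\eta\to1$. *Immunity to clustering* is defined in the same way from (C).

### 3.1. Characterization of immune scores

**Theorem 1.** *A score is immune to heterogeneity if and only if $R(\lambda,\mu)=\mu b(\mu)g(\lambda/\mu)$ for a single function $g$. Equivalently, for all $y$ and all $\mu_*\le\mu$ in $I$,*

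$$\frac{\phi(y,\mu)}{\mu b(\mu)}=\frac{E\phi\big(\mathrm{Bin}(y,\mu_*/\mu),\mu_*\big)}{\mu_*b(\mu_*)}.\tag{3.2}$$

**Theorem 2.** *A score is immune to clustering if and only if*

$$\phi(y,\mu)=b(\mu)\,\frac{s_1^ye^{\mu(1-s_1)}-s_2^ye^{\mu(1-s_2)}}{s_1-s_2}\tag{3.3}$$

*for constants $s_1,s_2$ that are real or complex conjugate. When $s_1=s_2$, the quotient is read as a derivative.*

**Corollary 1.** (i) *A score is immune to both mechanisms if and only if $\phi(y,\mu)=b(\mu)(y-\mu)$.*

(ii) *Let $-q''$ and $V$ be positive and continuous. The score (2.2) with Huber's function is not immune to heterogeneity on any $I$. It is not immune to clustering unless $I\subset(0,1)$.*

Thus immunity to both mechanisms characterizes the classical BD scores.

### 3.2. Proposed bounded scores

Fix $\mu_*>0$ and $0<t\le1$. Let $\phi_*(j)=\psi(r(j,\mu_*))-G_1'(\mu_*)$, with Huber's function. For a positive $C^2$ function $a$, which takes over the role of $q$, define

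$$\phi_H(y,\mu)=a(\mu)\,E\phi_*\big(\mathrm{Bin}(y,\mu_*/\mu)\big),\qquad\mu>\mu_*,$$

$$\phi_C(y,\mu)=a(\mu)\,\frac{1-(1-t)^ye^{\mu t}}{t},\qquad\mu>0.$$

Both are bounded and nondecreasing in $y$. Their immunity is not limited to small departures from the Poisson law.

- In Case H, put $g_*(u)=E\phi_*(N_{\mu_*u})$. The left side of (3.1) for $\phi_H$ is $a(\kappa m)Eg_*(U/\kappa)$. The function $g_*$ increases strictly from a negative value to a positive limit. Hence, whenever $U>0$ almost surely, a unique $\kappa$ makes this expression vanish, and $\kappa$ does not depend on $m$.
- In Case C, (2.3) shows that $\phi_C$ satisfies (3.1) with $\kappa=\Psi(t)/t$, for every $\nu$.

No moment of $Y$ is needed in either case.

**Remark 1.** Measure efficiency at the Poisson law by the squared correlation of $\phi(N_\mu,\mu)$ with $N_\mu$. The Charlier expansion gives $\operatorname{var}\phi(N_\mu,\mu)=\sum_{j\ge1}\mu^j\{\partial_\lambda^jR(\mu,\mu)\}^2/j!$. The efficiency of $\phi_H$ is therefore $\{\sum_{j\ge1}g^{(j)}(1)^2\mu^{1-j}/j!\}^{-1}$. It starts at that of Huber's score at $\mu_*$ and increases to one. The efficiency of $\phi_C$ is $\mu t^2/(e^{\mu t^2}-1)$, which exceeds $0.95$ when $\mu t^2\le0.1$.

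## 4. Robust Inference Based on Immune Scores

Consider $H_0:A\beta=g_0$, where $A$ is $d\times p$, $AA^T=I_d$, and $d$ is fixed. Write $\varphi(y,\theta)=\phi(y,e^\theta)$. For a root $\hat{\tilde\beta}$ of (2.1), put $\hat\theta_i=\tilde X_i^T\hat{\tilde\beta}$ and

$$\hat H=-\frac1n\sum_i\partial_\theta\varphi(Y_i,\hat\theta_i)w(X_i)\tilde X_i\tilde X_i^T,\qquad \hat\Omega=\frac1n\sum_i\varphi^2(Y_i,\hat\theta_i)w^2(X_i)\tilde X_i\tilde X_i^T.$$

Let $\hat\Sigma$ be the slope block of $\hat H^{-1}\hat\Omega\hat H^{-1}$. The Wald-type statistic is

$$W_n=n(A\hat\beta-g_0)^T(A\hat\Sigma A^T)^{-1}(A\hat\beta-g_0).$$

**Theorem 3.** *Assume A1, A2 and B in Section S1, and $p^3/n\to0$. Let $o(\sqrt{n/p})$ observations be replaced by arbitrary points of $[-1,1]^p\times\{0,1,\dots\}$. With probability tending to one, (2.1) has a root with $\|\hat{\tilde\beta}-\tilde\beta^\dagger\|=O_P(\sqrt{p/n})$. Any such root satisfies*

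$$\sqrt n\,(A\hat\Sigma A^T)^{-1/2}A(\hat\beta-\beta)\to N(0,I_d)$$

*in distribution. In particular, $W_n\to\chi^2_d$ under $H_0$.*

The test requires knowing which case holds, but nothing about the law of $U$ or about $\nu$ is estimated.

## 5. Robustness When the Source Is Unknown

Corollary 1 concerns equations of the form (2.1). We now allow other estimators, including ones that estimate the overdispersion from the data.

### 5.1. Influence functions

Fix $p$ and a Poisson regression law, under which expectations in this subsection are taken. Let $|h(x,y)|\le C(1+y)$, and put $\bar h(x,\lambda)=Eh(x,N_\lambda)$. We call $h$ an *immune influence function* for the contrast $\xi^T\beta$ if

$$E[h(X,Y)\{Y-m(X)\}\tilde X]=(0,\xi^T)^T,\tag{5.1}$$

$$E\,\bar h(X,um(X))=0\quad\text{for all }u\ge0,\tag{5.2}$$

$$E[m(X)\{h(X,Y+j)-h(X,Y)\}]=0\quad\text{for all }j\ge1.\tag{5.3}$$

These say that $Eh=0$, and that $Eh$ has the same derivative as $\xi^T\beta$ under changes of $\tilde\beta$ and along the paths (H) and (C). This is the usual requirement for an asymptotically linear estimator to have no local bias (van der Vaart (1998, Chap. 25)).

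**Theorem 4.** *Assume A1 and A2.*

(i) *If $h$ is an immune influence function for $\xi^T\beta$ and $h(x,y)/y\to h_\infty(x)$ as $y\to\infty$, then*

$$E\{m(X)\log m(X)\,h_\infty(X)\}=\xi^T\beta.\tag{5.4}$$

(ii) *A bounded immune influence function for $\xi^T\beta$ exists if and only if $\xi^T\beta=0$.*

The quasi-likelihood influence function satisfies (5.1)–(5.3). By (5.4), any competitor covered by (i) has the same weighted average growth in $y$. For a nonzero contrast, even sublinear growth is impossible.

### 5.2. Minimax rates under contamination

Let $\mathcal P$ be the class of laws (2.3) that satisfy A1, A2, C and $\|\beta\|\le B$. Condition C bounds the $k$th moments of $U$ and $\nu$. Let $\mathcal P_H$ and $\mathcal P_C$ be the subclasses in Cases H and C.

The sample is drawn from $(1-\epsilon)P+\epsilon P^{\rm out}$, where $P^{\rm out}$ is any law on $[-1,1]^p\times\{0,1,\dots\}$. For a class $\mathcal Q$, put

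$$\mathcal R(\mathcal Q)=\inf_{\hat\beta}\ \sup_{P\in\mathcal Q,\;P^{\rm out}}E\|\hat\beta-\beta\|.$$

**Theorem 5.** *Suppose that $p^2\le n$ and $\sqrt{p/n}+\epsilon\le B\le1$. With constants depending only on $k,K,L$ in Section S1,*

$$\mathcal R(\mathcal P_H)\asymp\mathcal R(\mathcal P_C)\asymp\sqrt{p/n}+\epsilon,\tag{5.5}$$

$$\mathcal R(\mathcal P_H\cup\mathcal P_C)\asymp\mathcal R(\mathcal P)\asymp\sqrt{p/n}+B^{1/k}\epsilon^{1-1/k}.\tag{5.6}$$

By (5.5), ignorance of the entire mixing law, or of the entire cluster law, does not affect the rate. By (5.6), ignorance of which of the two is present does affect it. That ignorance costs as much as having both present.

The reason is that the generating function $\exp\{-(mt)^\alpha\}$, $0<\alpha<1$, has two readings. It is Case H with slopes $\beta$, and it is Case C with slopes $\alpha\beta$. This law has infinite mean, but for $\alpha$ near one it is close to members of both $\mathcal P_H$ and $\mathcal P_C$.

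### 5.3. The direction of the slope vector

The preceding ambiguity only rescales $\beta$. The next result shows that no other ambiguity is worse than order $\epsilon$.

**Theorem 6.** *For all $n$, $p$ and $B$ there is an estimator, not depending on $\epsilon$, such that*

$$\sup_{P\in\mathcal P,\;P^{\rm out}}E\min_{1/4\le\lambda\le4}\|\hat\beta-\lambda\beta\|\le C\big(\sqrt{p/n}+\epsilon\big),$$

*where $C$ depends only on $K$ and $L$.*

The covariates may be discrete, and no linearity of their conditional means is assumed.

The hypotheses $A\beta=g_0$ thus fall into two kinds. For $g_0=0$, Theorem 6 and Markov's inequality give a test with both error probabilities below $0.05$ once $\|A\beta\|\ge C'(\sqrt{p/n}+\epsilon)$. For a nonzero null value this can fail. The proof of (5.6) shows that $\beta_1=B$ cannot be distinguished from $\beta_1=B-cB^{1/k}\epsilon^{1-1/k}$ at any sample size.

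**Remark 2.** The estimators behind Theorems 5 and 6 are of minimum distance type, and we do not claim that they can be computed in polynomial time. The one attaining (5.6) uses $\epsilon$ and $B$.

---

# Supplementary Material

## S1 Notation and Assumptions

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $P_n$ is the empirical measure. The letters $c,C$ denote positive constants that do not depend on $n$ or $p$. Fix $K\ge2$, $L\ge3$ and an integer $k\ge2$.

**Condition A.**

- A1. $X\in[-1,1]^p$ and $\|\tilde\beta\|_1\le K$.
- A2. $E(u^T\tilde X)^2\ge1/L$ and $E(u^T\tilde X)^4\le L$ for all unit vectors $u$.

**Condition B.** The law of $U$, the measure $\nu$ and the score do not depend on $n$. The weight $w\ge0$ is uniformly bounded, and $E\{w^2(X)\tilde X\tilde X^T\}\succeq cI$. One of the following holds:

- Case H, with $\phi=\phi_H$, $U>0$ almost surely, and $\kappa e^{-K}>\mu_*$;
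- Case C, with $\phi=\phi_C$.

**Condition C.** $EU=\sum_jj\nu_j=1$, $EU^k\le L$ and $\sum_jj^k\nu_j\le L$.

Hölder's inequality gives $E|W|\ge(EW^2)^{3/2}/(EW^4)^{1/2}$. Under A2 it follows, for independent copies $X_1,X_2$ of $X$, that

$$E|u^T\tilde X|\ge c\|u\|,\qquad E|u^T(X_1-X_2)|\ge c\|u\|.\tag{S1.1}$$

We use two standard facts.

1. A sequence of at most exponential growth is determined by its Poisson expectations.
2. For a class of sets $S$ of VC dimension $O(p)$ and a fixed function $f$, an i.i.d. sample from $P$ satisfies $E\sup_S|(P_n-P)(f1_S)|\le C\sqrt{p/n}\,(Pf^2)^{1/2}$ (van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1)).

## S2 Proofs of Main Results

### Proof of Theorem 1

Along (H), equation (3.1) reads

$$(1-\eta)R(m,\kappa m)+\eta R(um,\kappa m)=0.$$

Since $R(\kappa m,\kappa m)=0$ and $\partial_\lambda R$ is jointly continuous, $R(m,\kappa m)=-(\kappa-1)m\{b(m)+o(1)\}$. Hence

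$$\frac{\kappa_\eta-1}{\eta}\to\frac{R(um,m)}{mb(m)}.$$

The left side is the same for all $m\in I_0$, and $I_0$ is arbitrary. The limit is therefore a function $g(u)$ of $u$ alone.

Conversely, such a $g$ is smooth, with $g(1)=0$ and $g'(1)=1$. Equation (3.1) becomes $(1-\eta)g(1/\kappa)+\eta g(u/\kappa)=0$. This does not involve $m$, and the implicit function theorem gives a root $\kappa_\eta\to1$.

Finally, $\mathrm{Bin}(N_\lambda,\pi)$ has the law of $N_{\pi\lambda}$. Taking Poisson expectations shows that (3.2) is equivalent to the stated form of $R$. ∎

### Proof of Theorem 2

For an entire function $f(s)$ with real coefficients, define

$$T_\mu(f)=\frac1{b(\mu)}\sum_{y\ge0}\phi(y,\mu)\,[s^y]\{e^{\mu(s-1)}f(s)\},$$

where $[s^y]$ extracts the coefficient of $s^y$. By Cauchy's estimates, $|T_\mu(f)|\le C\max_{|s|=\rho}|f(s)|$ for some $\rho$, locally uniformly in $\mu$. Also $T_\mu(f)$ is continuous in $\mu$, with $T_\mu(1)=0$ and $T_\mu(s)=1$.

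Along (C), put $f(s)=\sum_j\nu_j^\circ(s^j-1)$ and $f_\eta=\eta f-(\kappa-1)(s-1)$. The generating function of $Z_\nu(m)$ is $e^{\kappa m(s-1)}e^{mf_\eta}$, so (3.1) reads

$$T_{\kappa m}(e^{mf_\eta})=0,\qquad m\in I_0.\tag{S2.1}$$

*Step 1.* Suppose that $\phi$ is immune. Expanding (S2.1) gives

$$\eta T_{\kappa m}(f)-(\kappa-1)=O\{\eta^2+(\kappa-1)^2\}.$$

Hence $(\kappa_\eta-1)/\eta\to T_m(f)$. Taking $f=s^j-1$ shows that $T_m(s^j)$ does not depend on $m$. By the bound above, $T_m=T$ for a single functional $T$.

*Step 2.* For fixed small $\eta$, the entire function $m\mapsto T(e^{mf_\eta})$ vanishes on $I_0$. Thus $T(f_\eta)=T(f_\eta^2)=0$, which gives

$$T\big[\{f-T(f)(s-1)\}^2\big]=0.$$

This is a quadratic form in $\nu^\circ$ that vanishes on every positive orthant, so it vanishes identically. Since $T(1)=0$, it follows that $T(f^2)=0$ for every polynomial $f$ with $T(f)=0$. By polarization, such polynomials are closed under multiplication.

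*Step 3.* Put $\pi_j=T(s^j)$. Applying $T$ to $(s^j-\pi_js)(s^2-\pi_2s)$ yields

$$\pi_{j+2}=\pi_2\pi_{j+1}-(\pi_2^2-\pi_3)\pi_j,\qquad\pi_0=0,\quad\pi_1=1.$$

Therefore $\pi_j=(s_1^j-s_2^j)/(s_1-s_2)$, where $s_1,s_2$ are the roots of the real characteristic polynomial. So $T$ is the divided difference at $s_1,s_2$. By the definition of $T_\mu$, we have $\phi(y,\mu)=b(\mu)T(s^ye^{\mu(1-s)})$, which is (3.3).

Conversely, under (3.3), $T_\mu$ is this divided difference for all $\mu$. Take $\kappa=1+\eta T(f)$. Then $T(f_\eta)=0$, so $T(e^{mf_\eta})=0$ for all $m$, and (S2.1) holds. ∎

### Proof of Corollary 1

(i) The ratio $\partial_\lambda^jR(\mu,\mu)/b(\mu)$ equals $g^{(j)}(1)\mu^{1-j}$ by Theorem 1. It is constant in $\mu$ by Theorem 2. Hence it vanishes for $j\ge2$, and $R=b(\mu)(\lambda-\mu)$. The converse is immediate.

(ii) As a sequence in $y$, Huber's score is nondecreasing, nonconstant, and eventually equal to a positive constant.

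For $\mu>\mu_*$, the right side of (3.2) tends to its supremum without attaining it, because $P\{\mathrm{Bin}(y,\mu_*/\mu)=0\}>0$. So (3.2) fails.

Under (3.3), the sequence obeys a second-order linear recurrence with roots $s_1,s_2$. Being eventually a nonzero constant, it has $1$ as a root. The other root must be $0$, since otherwise the recurrence is reversible and the sequence is constant. Thus the score is constant on $y\ge1$. This requires $r(1,\mu)>0$, so $\mu<1$. ∎

### Proof of Theorem 3

Let $H$ and $\Omega$ be the population versions of $\hat H$ and $\hat\Omega$ at $\tilde\beta^\dagger$. The function $\varphi$ and its first two derivatives in $\theta$ are bounded, uniformly in $y$, on a neighborhood of $[\log\kappa-K,\log\kappa+K]$. For $\phi_H$ this holds because $\phi_H/a$ is a constant plus a finite combination of terms $\binom yj\pi^j(1-\pi)^{y-j}$, where $\pi=\mu_*/\mu$ stays in a compact subset of $(0,1)$.

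At $\tilde\beta^\dagger$ we have $E(\varphi\mid X)=0$, and

$$-E(\partial_\theta\varphi\mid X)=\begin{cases}a(\kappa m)\,E\{(U/\kappa)g_*'(U/\kappa)\}&\text{in Case H},\\ a(\kappa m)\,\kappa m&\text{in Case C}.\end{cases}$$

Both expressions are bounded away from zero. So is $E(\varphi^2\mid X)$, by considering the event $Y=0$. Thus the eigenvalues of $H$ and $\Omega$ lie in $[c,C]$.

Fix $C_0$ and let $\|\tilde\gamma-\tilde\beta^\dagger\|\le C_0\sqrt{p/n}$. Uniformly on this ball, $\hat H$ and $\hat\Omega$ evaluated at $\tilde\gamma$ differ from $H$ and $\Omega$ by $O_P(p/\sqrt n)$. There are three contributions:

- sampling error at $\tilde\beta^\dagger$ is $O_P(p/\sqrt n)$ in Frobenius norm;
- the outliers contribute $o(\sqrt{n/p})\cdot Cp/n$;
- moving to $\tilde\gamma$ changes each linear predictor by $O(p/\sqrt n)$, while $\|P_n\tilde X\tilde X^T\|=O_P(1)$.

Let $S_n^0$ be $S_n(\tilde\beta^\dagger)$ for the clean sample. The outliers change it by $o(n^{-1/2})$. Since $p^3/n\to0$, uniformly on the ball,

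$$S_n(\tilde\gamma)=S_n^0-H(\tilde\gamma-\tilde\beta^\dagger)+o_P(n^{-1/2}),\qquad E\|S_n^0\|^2\le Cp/n.$$

For large $C_0$, with probability close to one, $(\tilde\gamma-\tilde\beta^\dagger)^TS_n(\tilde\gamma)<0$ on the boundary of the ball. The ball then contains a root.

Any root of the stated order satisfies $\hat{\tilde\beta}-\tilde\beta^\dagger=H^{-1}S_n^0+o_P(n^{-1/2})$. After standardization, the summands of $\sqrt n(0,A)H^{-1}S_n^0$ are bounded by $C\sqrt{p/n}\to0$. The Lindeberg-Feller and Slutsky theorems finish the proof. ∎

### Proof of Theorem 4

Let $X_1,X_2,X_3$ be independent copies of $X$, and put $\theta_i=\theta(X_i)$. Write $\sum_{\rm cyc}$ for the sum over the three cyclic permutations of the indices. Define the cyclically invariant vector

$$D=\sum_{\rm cyc}(\theta_3-\theta_2)X_1.$$

**Lemma 1.** *For every continuous $f$,*

$$\sum_{\rm cyc}\int_{\theta_2}^{\theta_3}f(v)\,dv=\sum_{\rm cyc}\int_{\theta_2}^{\theta_3}f(\theta_1+v)\,dv=0.\tag{S2.2}$$

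*Moreover $D^T\beta=0$. Under A2, $E|D^Tu|\ge c\|\beta\|\|u\|$ for all $u\perp\beta$.*

*Proof.* Both sums telescope when written with an antiderivative of $f$. Next, $D^Tu$ is the determinant with rows $(1,\beta^TX_i,u^TX_i)$, so $D^T\beta=0$. By homogeneity, take $\beta$ and $u$ orthonormal. The second moment of the determinant is six times the Gram determinant of $(1,\beta^TX,u^TX)$, so it is at least $6L^{-3}$. Its fourth moment is bounded by A2 and independence. Hölder's inequality gives the claim. ∎

*Part* (i). Write $m=m(x)$ and, for $z>0$,

$$J(x,z)=\frac{\bar h(x,m+z)-\bar h(x,m)}{z}.$$

The growth bound on $h$ makes $J$ bounded. Its limits are $J(x,0)=\partial_\lambda\bar h(x,m)$ and $J(x,\infty)=h_\infty(x)$.

Averaging (5.3) over $j\sim N_z$ gives $E\{mJ(X,z)\}=0$. Condition (5.2) with $u=1+z$ and $u=1$ gives $E\{mJ(X,mz)\}=0$. For $0<z_1<z_2$,

$$\int_{z_1}^{z_2}\frac{J(x,z)-J(x,mz)}{z}\,dz=\int_{z_1}^{mz_1}\frac{J(x,z)}{z}\,dz-\int_{z_2}^{mz_2}\frac{J(x,z)}{z}\,dz.$$

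Multiply by $m$, take expectations, and let $z_1\to0$ and $z_2\to\infty$. Bounded convergence gives

$$E[m\log m\,\{J(X,0)-h_\infty(X)\}]=0.$$

Now $E\{h(X,Y)(Y-m)\mid X\}=mJ(X,0)$ and $\log m=\tilde X^T\tilde\beta$. Hence (5.1) gives $E\{m\log m\,J(X,0)\}=\xi^T\beta$, which proves (5.4).

*Part* (ii). Necessity follows from (i) with $h_\infty=0$. For sufficiency, let $\phi_t$ denote $\phi_C$ with $a\equiv1$. For $z\ge-\mu$,

$$E\phi_t(N_{\mu+z},\mu)=zJ_0(tz),\qquad J_0(z)=(1-e^{-z})/z.$$

If $\beta=0$, then $m$ is constant, and $h=\xi^T\operatorname{cov}(X)^{-1}(x-EX)\phi_1(y,m)/m$ satisfies (5.1)–(5.3).

If $\beta\ne0$, Lemma 1 shows that $E(DD^T)$ has range $\beta^\perp$. Choose $\zeta$ with $E(DD^T)\zeta=3\xi$, and set

$$h(x,y)=\frac1{m(x)}E\Big[\zeta^TD\int_{\theta_2}^{\theta_3}\phi_{\exp(v-K)}(y,m(x))\,dv\ \Big|\ X_1=x\Big].$$

This function is bounded, since $e^{v-K}\in[e^{-2K},1]$. Also,

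$$E\{m\bar h(X,m+z)\}=zE\Big[\zeta^TD\int_{\theta_2}^{\theta_3}J_0(ze^{v-K})\,dv\Big],\qquad z\ge0,$$

$$E\,\bar h(X,m(1+z))=zE\Big[\zeta^TD\int_{\theta_2}^{\theta_3}J_0(ze^{\theta_1+v-K})\,dv\Big],\qquad z\ge-1.$$

Both vanish by cyclic symmetrization and (S2.2). The second identity is (5.2). The first gives (5.3), by uniqueness of Poisson expectations. Finally, the left side of (5.1) equals $E\{\zeta^TD\,(\theta_3-\theta_2)\tilde X_1\}=(0,\xi^T)^T$. ∎

### Proofs of Theorems 5 and 6

Let $\mathcal A$ consist of the sets $\{x\in S_1\cap S_2\cap S_3,\ y\le j\}$. Here the $S_i$ are open or closed half-spaces, possibly degenerate, and $j\le\infty$. This class has VC dimension $O(p)$. Put $\|P-P^*\|_{\mathcal A}=\sup_{\mathcal A}|P-P^*|$.

**Lemma 2.** *Let $P,P^*\in\mathcal P$ have slopes $\beta,\beta^*$, and let $\delta=\|P-P^*\|_{\mathcal A}$.*

(a) *If both lie in $\mathcal P_H$, or both lie in $\mathcal P_C$, then $\|\beta^*-\beta\|\le C\delta$.*

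(b) *In general, $\|\beta^*-\lambda\beta\|\le C\delta$ for some $\lambda\in[1/4,4]$.*

*Proof.* Stars mark quantities of $P^*$. Expectations over covariates use the design of $P$.

*Step 1: an additive representation.* For $z,t\le1/(2L)$, Condition C gives

$$1/2\le-\mathcal L'(z)\le1,\qquad t/2\le\Psi(t)\le t.$$

Put $z_0=e^{-2K}/(8L)$ and $\ell(w)=1-\mathcal L(z_0e^w)$. For $|w|\le2K+\log2$, both $\ell(w)$ and $\ell'(w)$ lie in $[z_0e^w/2,\,z_0e^w]$, and $\ell''$, $\ell'''$ are bounded. The same holds for $\ell_*$.

Consequently $\ell_*^{-1}$ has three bounded derivatives on the image of this interval. The function $f=\ell_*^{-1}\circ\ell$ is defined on $[-2K,2K]$, with $|f(w)-w|\le\log2$ and $1/4\le f'\le4$.

For $|v|\le K$, let $t$ solve $\Psi(t)=z_0e^v$, and put $\chi(v)=\log\{\Psi^*(t)/z_0\}$. Then $|\chi(v)-v|\le\log2$. At this $t$, the conditional expectations of $(1-t)^Y$ under the two laws are

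$$G(x)=1-\ell(\theta(x)+v),\qquad G^*(x)=1-\ell_*(\theta^*(x)+\chi(v)).$$

Define

$$\Delta(x,v)=f(\theta(x)+v)-\theta^*(x)-\chi(v).$$

Then $\Delta=\omega\,(G^*-G)$, where

$$\omega=\int_0^1(\ell_*^{-1})'\{\rho(1-G)+(1-\rho)(1-G^*)\}\,d\rho.$$

*Step 2: $\Delta$ is small on half-spaces.* Both $\omega$ and $\omega G^*$ are functions of $(\theta(x),\theta^*(x))\in[-K,K]^2$ with bounded derivatives up to order two. By the fundamental theorem of calculus in each argument, each is a signed mixture, of total mass at most $C$, of indicators of intersections of two half-spaces. Also $(1-t)^y=\sum_{j\ge0}t(1-t)^j1\{y\le j\}$.

For a half-space $S$, it follows that the integrals of $1_S\,\omega(1-t)^y$ under $P$ and $P^*$ differ by at most $C\delta$. The same is true of $1_S\,\omega G^*$. The two functions have the same integral under $P^*$. Hence

$$|E[\Delta(X,v)\operatorname{sign}(u^T\tilde X)]|\le C\delta\qquad\text{for all }u\in\mathbb R^{p+1},\ |v|\le K.\tag{S2.3}$$

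*Step 3: proof of* (a). In Case C, $f(w)=w$, so

$$\Delta(X_1,0)-\Delta(X_2,0)=(X_1-X_2)^T(\beta-\beta^*).$$

In Case H, $\chi(v)=v$, so

$$\Delta(X_1,\theta_2)-\Delta(X_2,\theta_1)=(X_1-X_2)^T(\beta-\beta^*).$$

Multiply either identity by the sign of its right side. Apply (S2.3) to each term, conditionally on the other covariate. Then (S1.1) gives (a).

*Step 4: proof of* (b). If $\beta=0$, the first identity of Step 3 holds for any $f$, and we are done. Otherwise write $\beta^*=\lambda^*\beta+u$ with $u\perp\beta$. By (S2.2),

$$\sum_{\rm cyc}\int_{\theta_2}^{\theta_3}\Delta(X_1,v)\,dv=-D^T\beta^*=-D^Tu.$$

Given any two of the covariates, $D^Tu$ is affine in the third. Multiply by its sign and apply (S2.3) conditionally. This gives

$$E|D^Tu|\le C\delta\,E|\theta_3-\theta_2|\le C\delta\|\beta\|.$$

Lemma 1 now yields $\|u\|\le C\delta$.

Next, multiply $\Delta(X_1,0)-\Delta(X_2,0)$ by $\operatorname{sign}(\theta_1-\theta_2)$ and use (S2.3) again. We obtain

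$$\big|E|f(\theta_1)-f(\theta_2)|-\lambda^*E|\theta_1-\theta_2|\big|\le C\delta+C\|u\|\le C\delta.$$

The first expectation equals $\lambda E|\theta_1-\theta_2|$ for some $\lambda\in[1/4,4]$. By (S1.1), $|\lambda-\lambda^*|\,\|\beta\|\le C\delta$, and (b) follows. ∎

**Theorem 6 and the upper bounds in (5.5).** Choose $\hat P$ in $\mathcal P$, $\mathcal P_H$ or $\mathcal P_C$, as appropriate, to minimize $\|P_n-\hat P\|_{\mathcal A}$ up to $1/n$. Then

$$E\|\hat P-P\|_{\mathcal A}\le2E\|P_n-P\|_{\mathcal A}+1/n\le C(\sqrt{p/n}+\epsilon).$$

Let $\hat\beta$ be the slope vector of $\hat P$, and apply Lemma 2.

**The upper bound in (5.6).** Put $M=(B/\epsilon)^{1/k}\ge1$, with $M=\infty$ and the truncation terms omitted if $\epsilon=0$. Let $\tau(\mu)=E\{Z_\nu(U\mu)-M\}_+$.

The derivative of $z\mapsto E\{Z_\nu(z)-M\}_+$ is

$$\sum_j\nu_jE\big[\{Z_\nu(z)+j-M\}_+-\{Z_\nu(z)-M\}_+\big],$$

which is nonnegative and nondecreasing. Hence $\tau$ is convex and nondecreasing, with $\tau(0)=0$. Condition C gives $\tau(2e^K)\le CM^{1-k}$. So $\tau$ has Lipschitz constant $CM^{1-k}$ on $[0,e^K]$.

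Put $m_0=e^{\beta_0}$ and $\kappa=1-\tau(m_0)/m_0$. Then

$$|E(Y\wedge M\mid X=x)-\kappa m(x)|=m(x)\Big|\frac{\tau(m(x))}{m(x)}-\frac{\tau(m_0)}{m_0}\Big|\le CM^{1-k}|x^T\beta|.$$

The second moment method gives $\kappa m_0\ge P\{Z_\nu(Um_0)\ge1\}\ge c$. Thus $\tilde\beta^\dagger=(\beta_0+\log\kappa,\beta^T)^T$ satisfies $\|\tilde\beta^\dagger\|_1\le K'$ for a constant $K'$.

Let $\hat{\tilde\beta}$ minimize, over $\|\tilde\gamma\|_1\le K'$, the criterion

$$\Gamma_n(\tilde\gamma)=\sup_S\big|P_n\big[\{Y\wedge M-e^{\tilde X^T\tilde\gamma}\}1_S(X)\big]\big|,$$

where $S$ ranges over half-spaces. Under the contaminated law, the second moment of $Y\wedge M$ is at most $C+\epsilon M^2\le C+1$. Therefore

$$E\Gamma_n(\tilde\beta^\dagger)\le C\big(\sqrt{p/n}+BM^{1-k}+\epsilon M\big).$$

Take $S=\{x:\tilde x^T(\hat{\tilde\beta}-\tilde\beta^\dagger)>0\}$ and its complement. Each exponential is a bounded mixture of half-space indicators. By (S1.1),

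$$c\|\hat{\tilde\beta}-\tilde\beta^\dagger\|\le\int\big|e^{\tilde x^T\hat{\tilde\beta}}-e^{\tilde x^T\tilde\beta^\dagger}\big|\,dP\le4\Gamma_n(\tilde\beta^\dagger)+C\|P_n-P\|_{\mathcal A}.$$

Since $BM^{1-k}=\epsilon M=B^{1/k}\epsilon^{1-1/k}\ge\epsilon$, the bound follows.

**The lower bounds.** Let $X$ be uniform on $\{-1,1\}^p$, which satisfies A2. Poisson regressions belong to both $\mathcal P_H$ and $\mathcal P_C$.

First take $\beta_0=0$ and $\beta\in\{\pm c/\sqrt n\}^p$. These parameters are admissible, because $p^2\le n$ and $\sqrt{p/n}\le B$. Neighboring vertices give samples with Kullback-Leibler divergence at most $Cc^2$. For small $c$, Assouad's lemma gives the lower bound $c'\sqrt{p/n}$.

Next, suppose two laws are within total variation distance $\epsilon$. Then $(1-\epsilon)\max(P,P^*)$ has mass at most one, so the two laws have a common $\epsilon$-contamination. The risk is then at least $\|\beta-\beta^*\|/2$. Poisson regressions with slopes $0$ and $c\epsilon e_1$ complete the proof of (5.5).

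It remains to treat the second term in (5.6), for $\epsilon>0$. Keep $M=(B/\epsilon)^{1/k}$. For a small constant $c_0\le1/2$, put

$$\eta=c_0M^{1-k},\qquad\alpha=1-\eta,\qquad\Pi(dz)=\eta z^{-1-\alpha}\,dz\quad(z>0).$$

Note that $\eta\log M\le c_0$. Let $\Lambda(\rho,z)$ be the sum of the points in $(0,z]$ of a Poisson process with intensity $\rho\Pi$. With $\mu=\exp(Be_1^Tx)$, define two laws by

$$P^H:\ Y\mid x\sim\mathrm{Poisson}\{\Lambda(\mu^\alpha,\mu M)\},\qquad P^C:\ Y\mid x\sim\mathrm{Poisson}\{\Lambda(\mu^\alpha,M)\}.$$

The map $z\mapsto\mu z$ sends $\Pi$ to $\mu^\alpha\Pi$. Hence $\Lambda(\mu^\alpha,\mu M)$ has the law of $\mu\Lambda(1,M)$. So $P^H$ is in Case H, with intercept $\eta\log M$, slopes $Be_1$, and $U=M^{-\eta}\Lambda(1,M)$. This $U$ has mean one. For $2\le j\le k$, its $j$th cumulant is at most $\eta M^{j-1}\le c_0$.

The generating function under $P^C$ is $\exp\{-\mu^\alpha\int_0^M(1-e^{-tz})\Pi(dz)\}$. So $P^C$ is in Case C, with intercept $\eta\log M$, slopes $\alpha Be_1$, and

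$$\nu_j=M^{-\eta}\int_0^M\frac{e^{-z}z^j}{j!}\,\Pi(dz),\qquad j\ge1.$$

Here $\sum_jj\nu_j=1$. For $2\le i\le k$, the $i$th factorial moment of $\nu$ is $M^{-\eta}\int_0^Mz^i\,\Pi(dz)\le c_0$.

For small $c_0$, therefore, $P^H\in\mathcal P_H$ and $P^C\in\mathcal P_C$.

Couple the two laws through the same Poisson process. They can differ only if it has a point between $M$ and $\mu M$. For every $x$, the probability of this is at most

$$\frac{\eta}{\alpha}\,M^{-\alpha}\,|\mu^\alpha-1|\le\frac{C\eta B}{M}=Cc_0\epsilon\le\epsilon.$$

The two laws thus have a common $\epsilon$-contamination, while their slopes differ by $\eta B=c_0B^{1/k}\epsilon^{1-1/k}$. Since $\mathcal P_H\cup\mathcal P_C\subset\mathcal P$, this completes the proof of (5.6). ∎
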